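# Sun Tzu's Secretary: Tight Bounds for Byzantine Selection in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Byzantine Selection Problem of Constantinescu and Wattenhofer, an organizer picks $\ell$ out of $n$ agents based on self-reported values. An adversary, who knows the organizer's strategy but not its random bits, makes up to $t$ agents worthless. They solved the problem offline and asked about agents who arrive one at a time. We answer this question for uniformly random arrivals, with $n$ and $t$ known and no feedback on who is honest. Measured against the offline max-min value of the same instance, the best competitive ratio is $\Theta(\min\{1,(\ell^2/t)^{1/3}\})$ for all $\ell,t\ge1$. For $\ell\to\infty$ we also find the leading constant on both sides of the threshold $\sqrt t$. The ratio is asymptotic to $\frac{\sqrt3}{2}(\ell^2/(\pi t))^{1/3}$ for $\ell\ll\sqrt t$, to $1/2$ for $\sqrt t\ll\ell\le t$, and to $\ell/(\ell+t)$ for $\ell\ge t$. With unrestricted running time, the same ratios hold for combinatorial auctions with XOS bidders and $\ell$ copies of each good. Our main tool also gives the exact cost of knowing $t$ only up to an interval in offline selection. Finally, if byzantine agents choose their own arrival times in advance, the ratio for selection is $\Theta(\ell/(\ell+t))$.

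## 1 Introduction

The last chapter of *The Art of War* is about foreknowledge: a good general learns the enemy's position before committing any troops. Constantinescu and Wattenhofer [3] turned another of Sun Tzu's themes, deception, into a game. A player opens $\ell$ boxes with advertised values, knowing that an adversary has emptied $t$ of the boxes on offer. Their player still has foreknowledge, since every label is visible from the start. An employer facing a queue of applicants, or a seller facing a stream of bidders who may default, has to do without it.

Here is a puzzle that shows what changes. A conveyor belt carries a very long, shuffled line of boxes past you. Nearly all are labeled 1, but about a million promise an enormous sum. You may take 100,000 boxes off the belt, to be opened at home, and you know that a million boxes are empty. Which do you take?

If there are 1,000,001 big boxes, then one is real, and all your picks should go to big boxes. If there are 1,000,000, then all may be empty, and you should ignore them. You cannot tell these cases apart until it is too late. You must therefore split your picks, and you keep only about half of what foreknowledge would guarantee.

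A second belt can be worse. Suppose that each label dwarfs the next smaller one. The adversary empties the $t$ largest boxes, so only the box of rank exactly $t+1$ matters. Halfway along the belt, a sample locates that rank only to within about $\sqrt t$ places. With far fewer than $\sqrt t$ picks you must wait for a better estimate, and meanwhile the box will probably pass.

We show that these two belts are the worst instances. This holds up to a constant factor for all parameters, and asymptotically exactly when $\ell$ is large and far from $\sqrt t$. It remains true when we replace boxes by combinatorial auctions.

**The Problem.** An adversary fixes $n$ labels and a set of at most $t$ empty boxes. The boxes arrive in uniformly random order. We accept or reject each on arrival, accept at most $\ell$, and learn the contents only at the end. The benchmark is the best worst-case expected payoff that an offline player can guarantee for these same labels, which is the quantity computed in [3].

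**Our Contribution.** The online problem is posed in the conclusion of [3]. We determine its competitive ratio up to an absolute constant for all $\ell$ and $t$. In particular, a constant ratio is possible exactly when $t=O(\ell^2)$, so the liars may far outnumber the team. For large $\ell$ we obtain the leading constant on both sides of this threshold. One mechanism, with three choices of parameters, achieves all these bounds. It works for arbitrary XOS valuations and any number of goods. We also address a second question from [3], on what to do when $t$ is not known, and we quantify the harm done by byzantine agents who control their arrival times. Section 4 states the results.

## 2 Related Work

**Byzantine Selection.** The closest work is [3], which introduces the model and gives linear-time optimal offline algorithms. We use its benchmark and its observation that only marginal probabilities matter. We are not aware of earlier online guarantees for this benchmark.

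**Secretary Problems.** Without byzantine agents, one pick achieves ratio $1/e$ [5], and $\ell$ picks achieve $1-O(1/\sqrt\ell)$ [10]. Kesselheim, Radke, Tönnis and Vöcking [8, 9] treat matchings, auctions and packing programs by repeatedly solving the offline problem on the agents seen so far. We borrow this template and its backward analysis (Lemma 6). The new difficulty is which offline problem to solve. As the first belt shows, a single unseen agent can change the max-min value by an unbounded factor.

**Byzantine Secretaries.** In the model of Bradac, Gupta, Singla and Zuzic [2], see also [1], corrupted items arrive at adversarial times but still pay their value when picked. Thus an adversary who plants many valuable items helps the algorithm. In our model corrupted items pay nothing. Theorem 4 combines their arrival model with our payoffs.

**Selecting a Given Rank.** The second belt is a multiple-choice version of the problem of hiring the $k$-th best candidate [11, 15]. We reduce to that problem with a Ramsey argument of the kind used in [4, 12].

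**Robust Submodular Maximization.** A line of offline work chooses a set from which an adversary then deletes elements [13, 14]. Our construction reserves part of the budget for the individually most valuable agents, an idea that also appears in [14].

## 3 Preliminaries

**Vectors.** Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a non-negative vector $y$ and an integer $k\ge0$, let
$$\operatorname{val}_k(y)=\min_{|B|\le k}\sum_{i\notin B}y_i .$$
This is the sum of the entries left after deleting the $k$ largest.

**Setup.** A *market* has a finite set $G$ of goods, with $\ell$ copies of each, and $n$ agents. Agent $i$ reports a valuation $v_i:2^G\to\mathbb R_{\ge0}$ that is *XOS*, meaning a maximum of non-negative additive functions. This includes monotone submodular valuations and weighted bipartite matching. Put $w_i=v_i(G)$.

An allocation gives each agent a bundle $A_i\subseteq G$, with each good in at most $\ell$ bundles. If $B$ is the set of *byzantine* agents, the payoff is $\sum_{i\notin B}v_i(A_i)$. The other agents are *honest*, and we do not consider their incentives. The case $|G|=1$ is the problem of [3]. There we speak of *boxes*, write $v_i$ for the label, and say that a selected box is *opened*.

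The *profile* of a random allocation is the vector $y_i=\mathbb E[v_i(A_i)]$. The benchmark $\mathrm{OPT}_t$ is the largest $\operatorname{val}_t(y)$ over all random allocations.

**Plans.** A *plan* on a set of agents gives each of them a lottery over bundles, and its profile is defined as above. The *load* of a good is the expected number of bundles containing it. The load of the plan is the largest load of a good. Every random allocation yields a plan of load at most $\ell$. For boxes, dependent rounding gives the converse: any probabilities with sum at most $\ell$ are the marginals of a random set of size at most $\ell$ [3, 6].

**Problem Definition.** An online mechanism knows $n$, $G$, $\ell\ge1$ and $t\ge1$. The adversary knows the mechanism and fixes the valuations and a set $B$ with $|B|\le t$. All agents then arrive in uniformly random order. The mechanism sees only each newcomer's valuation and assigns a bundle irrevocably.

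The mechanism is *$c$-competitive* if its expected payoff is always at least $c\cdot\mathrm{OPT}_t$. Let $\rho(\ell,t)$ be the supremum of the $c$ achievable for boxes for every $n$. Let $\rho^*(\ell,t)$ be the same for all markets. An online mechanism produces a random allocation, so $\rho^*\le\rho\le1$.

We use two conventions when designing mechanisms.

- A mechanism may insert worthless dummy agents at random positions. This preserves $\mathrm{OPT}_t$, so we may enlarge $n$ at will.
- A mechanism may name the arrivals by a private random permutation. Given which agent gets which name, the order is still uniform. Breaking ties by name thus makes a computation depend only on the *set* of agents present.

The following observation is used in three of our impossibility proofs.

**Lemma 1.** *Let $v_1\ge\dots\ge v_n$ be labels with $v_t\ge Mv_{t+1}>0$ and $v_{t+1}\ge Mv_{t+2}$, and let $c\in[0,1]$. A rule that opens at most $\ell$ boxes and earns $c\cdot\mathrm{OPT}_t$ in expectation against $B=[t]$ opens box $t+1$ with probability at least $c-(t+\ell)/M$.*

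*Proof.* Opening one of the first $t+1$ boxes with probabilities proportional to $1/v_i$ shows that $\mathrm{OPT}_t\ge v_{t+1}/(1+t/M)$. A rule that opens box $t+1$ with probability $p$ earns at most $v_{t+1}(p+\ell/M)$. ∎

## 4 Results and Technical Overview

Even when $t$ is known, an online mechanism does not know how many byzantine agents have arrived so far. We therefore begin with an offline problem in which $t$ lies in a known interval.

Mixing the optimal solutions for all candidate values of $t$ would cost load $\ell$ per candidate. We show that load $\ell$ is needed only at the two ends of the interval, and load $1$ suffices for each candidate in between. We call the resulting plan a *hedge*. For boxes it is exactly optimal, as we prove in Section 5.

**Theorem 2.** *Let $0\le t_0<t_1$ be integers. Consider the largest $c$ such that every box instance has a single random choice of at most $\ell$ boxes whose profile satisfies $\operatorname{val}_t(y)\ge c\cdot\mathrm{OPT}_t$ for all $t_0\le t\le t_1$. Then*
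$$c=\frac{\ell}{\ell+\min\{\ell,t_0+1\}+(t_1-t_0-1)}.$$

The online mechanism computes a hedge on the agents seen so far and follows it for the newcomer. When a fraction $\delta$ of the agents remains, the relevant counts are uncertain by about $\sqrt{\delta t}$. Hedging from then on consumes about $\delta(\ell+\sqrt{\delta t})$ copies of each good and earns about $\delta\cdot\mathrm{OPT}_t$. This suggests taking $\delta$ of order
$$\gamma:=\min\{1,(\ell^2/t)^{1/3}\}.$$

Above the threshold $\ell\approx\sqrt t$, the two ends of the interval dominate the cost, which explains the ratio $1/2$. Below it, the interior dominates, and the best interval follows a level set of the Gaussian density as time runs out. Section 6 makes this precise and proves our main result.

**Theorem 3.** *In the random-order model of Section 3, for all $\ell,t\ge1$,*
$$\gamma/4000\le\rho^*(\ell,t)\le\rho(\ell,t)\le2\gamma .$$
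*Moreover, along any sequence of parameters with $\ell\to\infty$, both $\rho^*$ and $\rho$ equal*
$$(1+o(1))\cdot\begin{cases}\dfrac{\sqrt3}{2}\Big(\dfrac{\ell^2}{\pi t}\Big)^{1/3}&\text{if }\ell^2/t\to0,\\[3mm] \dfrac{\ell}{\ell+\min\{\ell,t\}}&\text{if }\ell^2/t\to\infty.\end{cases}$$

For boxes, a hedge can be computed in polynomial time. For general markets we make no claim about running time.

It matters that the byzantine agents are shuffled along with the others. The next theorem, proved in the appendix, shows that the threshold otherwise moves from $\ell\approx\sqrt t$ to $\ell\approx t$.

**Theorem 4.** *Suppose honest boxes arrive at independent uniform times in $[0,1]$, and the adversary fixes the arrival times of the byzantine boxes in advance. Then the best competitive ratio against $\mathrm{OPT}_t$ is $\Theta(\ell/(\ell+t))$.*

## 5 The Case of an Uncertain $t$

Fix a set $S$ of agents, a budget $\Lambda\ge0$, integers $0\le a\le b\le|S|$, and a finite set $C$ of non-negative integers. The *hedge* with parameters $(\Lambda,a,b,C)$ combines three kinds of plans.

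1. **Base.** Choose a set $K\subseteq S$ of $a$ agents and a plan on $K$ of load at most $\Lambda$, so as to maximize the smallest expected value in $K$.
2. **Window.** Let $W$ consist of the $b-a$ agents of $S\setminus K$ with the largest $w_i$. Offer each of them all of $G$.
3. **Tails.** For each $k\in C$, take a plan on $S$ of load at most $\Lambda$ that maximizes $\operatorname{val}_k$.

Each agent keeps the offered lottery with the highest expected value. Hence the load of the hedge is at most
$$\lambda:=\min\{\Lambda,a\}+(b-a)+|C|\Lambda. \tag{1}$$

For boxes, the base uses the $a$ largest labels with probabilities proportional to $1/v_i$, and each tail is the solution of a linear program. In a market, the base may have little in common with the solution we compare against. The next lemma handles this by an exchange argument.

**Lemma 5.** *Let $y$ be the profile of the hedge, and let $z$ be the profile of any plan on $S$ of load at most $\Lambda$. Let $B,H\subseteq S$ be disjoint, and let $E\ge0$. Then $\sum_{i\in S\setminus B}y_i\ge P+Q$, where*

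- *$P=\sum_{i\in H}\min\{w_i,E\}$ if $|B|+|H|\le b$ and at least $a$ entries of $z$ are at least $E$, and $P=0$ otherwise;*
- *$Q$ is the largest $\operatorname{val}_k(z)$ over $k\in C$ with $k\ge|B|+|H|$, or $0$ if there is no such $k$.*

*Proof.* We first find $H'\subseteq S\setminus B$ with $|H'|\le|H|$ and $\sum_{i\in H'}y_i\ge P$. If the conditions in the definition of $P$ fail, take $H'=\emptyset$.

Otherwise, restricting the plan behind $z$ to $a$ suitable agents shows that $y_i\ge E$ on $K$. Also $y_i=w_i$ on $W$. Put $F=K\cup W$. Every $h\in H\cap F$ then has $y_h\ge\min\{w_h,E\}$. For $h\in H\setminus F$, the choice of $W$ gives $y_j\ge\min\{w_h,E\}$ for *every* $j\in F$. Moreover,
$$|F\setminus(B\cup H)|\ge b-|B|-|H\cap F|\ge|H\setminus F|.$$
We can thus replace the members of $H\setminus F$ by distinct members of $F\setminus(B\cup H)$. The resulting set is $H'$.

Now let $k\in C$ satisfy $k\ge|B|+|H|$. The set $S\setminus(B\cup H')$ omits at most $k$ agents of $S$. The tail for $k$ therefore gives it total value at least $\operatorname{val}_k(z)$, and so does the hedge. Adding the contribution of $H'$ completes the proof. ∎

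*Proof of Theorem 2.* Add dummies so that $n>t_1$, and take the hedge on $[n]$ with parameters $(\ell,t_0+1,t_1,\{t_1\})$. The bound $\lambda$ in (1) is the denominator in the theorem.

Fix $t\in[t_0,t_1]$ and a set $B$ of size $t$. Number the boxes so that an optimal profile for $t$ satisfies $z_1\ge z_2\ge\cdots$. Let $E=z_{t+1}$, and let $H$ be the first $t_1-t$ honest boxes. The $j$-th of them has number at most $t+j$, so it contributes at least $z_{t+j}$ to $P$. Lemma 5 gives
$$\sum_{i\notin B}y_i\ge z_{t+1}+\dots+z_{t_1}+\operatorname{val}_{t_1}(z)=\mathrm{OPT}_t.$$
Scaling all probabilities by $\ell/\lambda$ and rounding achieves $c=\ell/\lambda$.

For the converse, let $k=t_1-t_0$ and $n\to\infty$. Take $t_0+1$ boxes labeled $n^k$, one box with each of the labels $n^{k-1},\dots,n$, and $n-t_1$ boxes labeled $1$. Suppose a random choice achieves $c$.

- For $t=t_0$, choosing uniformly from the top group gives $\mathrm{OPT}_t\ge n^k\min\{\ell,t_0+1\}/(t_0+1)$. The adversary can empty all of this group except its least likely box. So the group needs total probability at least $c\min\{\ell,t_0+1\}-o(1)$.
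- For each $t_0<t<t_1$, box $t+1$ needs probability at least $c-o(1)$, by Lemma 1.
- For $t=t_1$, choosing uniformly from all boxes gives $\mathrm{OPT}_t\ge\ell-o(1)$. So the boxes labeled $1$ need total probability at least $c\ell-o(1)$.

These groups are disjoint, so $c\lambda\le\ell$. ∎

## 6 The Online Case

### 6.1 Following the Hedge

Let $S_m$ be the set of the first $m$ arrivals, and write $s=m/n$ throughout. A *schedule* consists of a set of *active* steps, hedge parameters $(\Lambda_m,a_m,b_m,C_m)$ for each active step, and a number $q\in(0,1]$. At an inactive step the newcomer gets nothing. At an active step $m$ the mechanism proceeds as follows.

1. Compute the hedge on $S_m$, and call its profile $y^m$.
2. With probability $q$, let the newcomer *request* a bundle drawn from its lottery in the hedge.
3. Give the newcomer those requested goods that are still in stock.

Let $\lambda_m$ be the bound (1) at step $m$, and let $\mu=q\sum_m\lambda_m/m$. In Sections 6.1 and 6.2, sums over $m$ range over the active steps. The following argument is adapted from [8, 9].

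**Lemma 6.** *Suppose $\mu<\ell$, and put $f=\min\{\mu/\ell,\ \mu/(\ell-\mu)^2\}$. The expected payoff is at least*
$$q(1-f)\sum_m\frac1m\,\mathbb E\Big[\sum_{i\in S_m\setminus B}y^m_i\Big].$$

*Proof.* Condition on $S_m$, on the newcomer $i$, and on its request $A$. Reveal the earlier arrivals and requests in reverse order. On reaching step $j$ we know $S_j$, and hence its hedge, while the $j$-th arrival is uniform in $S_j$. So a fixed good is requested at an active step $j$ with conditional probability at most $\min\{1,q\lambda_j/j\}$.

The number of earlier requests for this good is thus stochastically dominated by a sum of independent Bernoulli variables with mean at most $\mu$. By Markov's and Chebyshev's inequalities, the good is out of stock with probability at most $f$.

Take an additive function that is at most $v_i$ everywhere and equals $v_i$ at $A$. By linearity of expectation, agent $i$ receives expected value at least $(1-f)v_i(A)$. Finally, average over the request and over the newcomer, who is uniform in $S_m$. ∎

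**Splitting the Benchmark.** We may assume $|B|=t$. Number the agents so that an optimal offline profile satisfies $z_1\ge z_2\ge\cdots$, and put $E=z_{t+1}$. For positive integers $D,D'$, which are used only in the analysis, let $H$ be the first $D$ honest agents. Define
$$T=[t],\qquad X=B\cup H,\qquad U=[t+D+D'],$$
$$\mathit{head}=\sum_{i\in H}\min\{w_i,E\},\qquad \mathit{tail}=\sum_{i\notin U}z_i .$$
As in the proof of Theorem 2, $\mathit{head}\ge z_{t+1}+\dots+z_{t+D}$. Each of the next $D'$ entries is at most the average of these, so
$$\mathrm{OPT}_t\le(1+D'/D)(\mathit{head}+\mathit{tail}). \tag{2}$$
We always take $n$ large enough that these sets exist and that $b_m\le m$ at all active steps.

Consider two events:

- $\mathcal H_m$: $|T\cap S_m|\ge a_m$ and $|X\cap S_m|\le b_m$.
- $\mathcal T_m$: some $k\in C_m$ satisfies $|X\cap S_m|\le k\le|U\cap S_m|$.

Suppose $\Lambda_m=\ell$. Apply Lemma 5 to the restriction of the optimal plan to $S_m$, with the sets $B\cap S_m$ and $H\cap S_m$. Since $U$ holds the largest entries of $z$, we get
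$$\sum_{i\in S_m\setminus B}y_i^m\ \ge\ \mathbf 1[\mathcal H_m]\sum_{i\in H\cap S_m}\min\{w_i,E\}+\mathbf 1[\mathcal T_m]\sum_{i\in S_m\setminus U}z_i. \tag{3}$$
Let $\alpha_m=\min_{i\in H}\Pr[\mathcal H_m\mid i\in S_m]$ and $\beta_m=\min_{i\notin U}\Pr[\mathcal T_m\mid i\in S_m]$. As $\Pr[i\in S_m]=m/n$, Lemma 6 shows that the expected payoff is at least
$$q(1-f)\cdot\frac1n\sum_m(\alpha_m\cdot\mathit{head}+\beta_m\cdot\mathit{tail}). \tag{4}$$

**Counting Arrivals.** Fix a set $Y$ and an agent $i$. Given $i\in S_m$, the rest of $S_m$ is a uniform sample of the other agents. Hence $|Y\cap S_m|$ has conditional mean within $1$ of $s|Y|$, and conditional variance at most $|Y|(n-m)/(n-1)$. This gives
$$\mathbb E\big[(|Y\cap S_m|-s|Y|)^2\ \big|\ i\in S_m\big]\le2(1-s)|Y|+1. \tag{5}$$

For an integer $d\ge1$, the *standard parameters* are
$$a_m=\lfloor st-d\rfloor_+,\qquad b_m=\lceil s(t+D)+d\rceil,\qquad C_m=\{b_m\}.$$
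They satisfy $b_m-a_m\le sD+2d+2$.

Suppose $sD'\ge2d+1$. Then $\mathcal H_m$ and $\mathcal T_m$ both hold whenever $|Y\cap S_m|$ is within $d$ of $s|Y|$ for each $Y\in\{T,X,U\}$. By (5), for every agent $i$,
$$\Pr[\mathcal H_m\cap\mathcal T_m\mid i\in S_m]\ge1-\frac{3\,(2(1-s)|U|+1)}{d^2}. \tag{6}$$

### 6.2 Three Schedules

Put $\sigma=\ell/\gamma$. Then $\sigma\ge\ell$ and $\gamma t\le\sigma^2$, with equality in the latter when $\ell^2\le t$.

**Lemma 7.** *For all $\ell,t\ge1$, we have $\rho^*\ge\gamma/4000$.*

*Proof.* Use the standard parameters with $d=D=\lceil10\sigma\rceil$ and $D'=4d$. Set $\Lambda_m=\ell$ and $q=1$. Let $\delta=\ell/(16d)$, so that $\gamma/176\le\delta\le\gamma/160$. Choose $n$ so that $\delta n$ is an integer, and make the last $\delta n$ steps active.

By (1), $\lambda_m\le2\ell+3d+2\le4d$. Hence $\mu\le8d\delta=\ell/2$ and $f\le1/2$. At active steps we have $sD'\ge3d\ge2d+1$ and
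$$2(1-s)|U|+1\le2\delta t+10\delta d+1\le2\sigma^2 .$$
So (6) gives $\alpha_m,\beta_m\ge1/2$. By (4) and (2), the expected payoff is at least $(\delta/4)(\mathit{head}+\mathit{tail})\ge(\delta/20)\,\mathrm{OPT}_t$. ∎

Above the threshold, the mechanism starts early and scales its budget with time.

**Lemma 8.** *If $\ell^2/t\to\infty$, then $\rho^*\ge(1-o(1))\,\ell/R$, where $R=\ell+\min\{\ell,t\}$.*

*Proof.* Note that $\ell\to\infty$. Fix $\varepsilon\in(0,1/10)$ and make the steps with $s>\varepsilon$ active. Use the standard parameters with
$$d=\lceil\varepsilon^4\ell\rceil,\quad D=\lceil\varepsilon^2\ell\rceil,\quad D'=\lceil3d/\varepsilon\rceil,\quad \Lambda_m=(1+\varepsilon)s\ell,\quad q=(1-3\varepsilon)\ell/R .$$
Since $a_m\le st$, for large $\ell$ we have
$$\lambda_m\le s\big((1+\varepsilon)R+D+(2d+2)/\varepsilon\big)\le(1+2\varepsilon)sR.$$
Thus $\mu\le(1-\varepsilon)\ell$ and $f=o(1)$. Also $|U|=o(\ell^2)$, so the probability in (6) is $1-o(1)$.

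The optimal plan restricted to $S_m$ may now exceed the budget $\Lambda_m$, so we have to repair (3). Call a good *crowded* if its load in this restriction exceeds $\Lambda_m$. Given $i\in S_m$, that load is at most $1$ plus a sum of numbers in $[0,1]$ sampled without replacement, with mean at most $s\ell$. Chernoff's bound applies to such sums [7]. For large $\ell$, each good is therefore crowded with conditional probability at most $\eta=\exp(-\varepsilon^3\ell/12)$.

For each agent $j$ and bundle $A$, fix an additive function that is at most $v_j$ and equals $v_j$ at $A$. Averaging over $j$'s optimal lottery writes $z_j=\sum_gz_{jg}$, where $z_{jg}\ge0$ is the expected contribution of good $g$. Call $j$ *intact* if the crowded goods contribute at most $\varepsilon z_j$.

By Markov's inequality, each agent fails to be intact with conditional probability at most $\eta/\varepsilon$. Hence, given $i\in S_m$, all agents of $U\cup\{i\}$ are intact with probability $1-o(1)$.

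Delete the crowded goods from all bundles. This leaves a plan on $S_m$ of load at most $\Lambda_m$ that gives every intact agent $j$ at least $(1-\varepsilon)z_j$. Suppose all of $U$ is intact, and apply Lemma 5 to this plan with $(1-\varepsilon)E$ in place of $E$. As $\operatorname{val}_k$ is monotone in each entry, we obtain (3) with its right side multiplied by $1-\varepsilon$ and its last sum restricted to intact agents.

Taking expectations term by term, as for (4), bounds the expected payoff below by
$$(1-o(1))\,q\,(1-\varepsilon)^2(\mathit{head}+\mathit{tail}).$$
Since $D'/D\to3\varepsilon$, the lemma follows from (2) on letting $\varepsilon\to0$. ∎

Below the threshold, the shape of the window determines the constant. Let $\varphi_u$ be the density of the normal law $N(0,u)$. For $\theta>0$, consider the region
$$\Omega_\theta=\{(u,x):u>0,\ \varphi_u(x)>\theta\}=\{(u,x):u>0,\ |x|<r(u)\},$$
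where $r(u)=\sqrt{u\,(\ln\frac1{2\pi\theta^2u})_+}$. Put $\theta_*=1/(\sqrt3\,\pi^{1/3})$. A calculation in the appendix gives
$$\operatorname{area}(\Omega_\theta)=\frac{\theta_*^3}{\theta^3},\qquad \iint_{\Omega_\theta}(\varphi_u(x)-\theta)\,dx\,du=\frac{\theta_*^3}{2\theta^2}. \tag{7}$$
When $\ell^2\le t$, the first asymptotic expression in Theorem 3 equals $\frac32\theta_*\gamma$.

**Lemma 9.** *If $\ell\to\infty$ and $\ell^2/t\to0$, then $\rho^*\ge(\frac32\theta_*-o(1))\gamma$.*

*Proof.* Here $\gamma\to0$ and $\sigma^2=\gamma t\to\infty$. Fix $\theta>\theta_*$, and note that $r(u)=0$ for $u\ge2$. Take $n\ge t^3$, write $u=(1-s)/\gamma$, and make the steps with $u<2$ active. Set $q=1$, $\Lambda_m=\ell$, and
$$a_m=\lfloor st-\sigma r(u)\rfloor,\qquad b_m=\lceil st+\sigma r(u)\rceil .$$
Let $\Delta=\lceil\gamma^{2/3}\sigma\rceil$, and let $C_m$ consist of the multiples of $\Delta$ within distance $\gamma^{-1/6}\sigma$ of $st$. All these integers are eventually positive. For the analysis take $D=\lceil\gamma^{1/3}\sigma\rceil$ and $D'=3\Delta$. Then $\Delta\to\infty$, $D'=o(D)$ and $D=o(\sigma)$.

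*Load.* The base and the tails have total load $O(\ell\gamma^{-5/6})=o(\sigma)$. So $\lambda_m=\sigma(2r(u)+o(1))$, uniformly in $m$. Consecutive steps differ by $1/(\gamma n)\to0$ in $u$. A Riemann sum gives
$$\mu=\gamma\sigma\big(\operatorname{area}(\Omega_\theta)+o(1)\big)=\ell\big(\theta_*^3/\theta^3+o(1)\big).$$
As $\theta>\theta_*$ and $\ell\to\infty$, we get $f=o(1)$.

*Head.* Condition on $i\in S_m$, and let $Y$ be $T$ or $X$. Since $n\ge t^3$, the number of absent members of $Y$ is within total variation distance $o(1)$ of $\operatorname{Bin}(|Y\setminus\{i\}|,\gamma u)$. Also $|Y|=t+o(\sigma)$. Hence $(|Y\cap S_m|-st)/\sigma$ is asymptotically $N(0,u)$, uniformly for $u$ bounded away from zero.

The event $\mathcal H_m$ can fail only through the lower tail for $T$ or the upper tail for $X$. However these two sets overlap, a union bound gives
$$\alpha_m\ge\int_{-r(u)}^{r(u)}\varphi_u(x)\,dx-o(1).$$
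By (7), $\frac1n\sum_m\alpha_m\ge\gamma\big(3\theta_*^3/(2\theta^2)-o(1)\big)$.

*Tail.* Condition on $i\in S_m$, where $i\notin U$. Let $U_1=[t+D]$. The agents other than $i$ are exchangeable, and $|X\setminus\{i\}|\le|U_1|$. So with probability at least $1/2$,
$$|X\cap S_m|\le|U_1\cap S_m|+1.$$
By (5), two further facts hold with probability $1-o(1)$. At least $\Delta$ members of $U\setminus U_1$ have arrived, and $|X\cap S_m|$ is within $\gamma^{-1/6}\sigma-\Delta$ of $st$.

When all three hold, rounding $|X\cap S_m|$ up to a multiple of $\Delta$ gives some $k\in C_m$ with $k\le|U\cap S_m|$. Therefore $\beta_m\ge1/2-o(1)$, and $\frac1n\sum_m\beta_m\ge\gamma(1-o(1))$.

Since $3\theta_*^3/(2\theta^2)<1$, inequalities (2) and (4) give a competitive ratio of at least $\gamma(3\theta_*^3/(2\theta^2)-o(1))$. Let $\theta$ decrease to $\theta_*$. ∎

### 6.3 Matching Impossibility Results

We now analyze the two belts from the introduction. Write $p_s(j)=\Pr[\operatorname{Bin}(t,s)=j]$. We use the standard bound
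$$p_s(j)\le1/\sqrt{ts(1-s)}. \tag{8}$$
It follows by Fourier inversion, as the characteristic function has modulus at most $\exp(-2ts(1-s)x^2/\pi^2)$ for $|x|\le\pi$.

**Lemma 10.** *For all $\ell,t\ge1$, we have $\rho\le\ell/(\ell+\min\{\ell,t\})+3\ell^{-1/3}$.*

*Proof.* Put $k=\min\{\ell,t\}$. If $t<2\ell^{2/3}$, the claimed bound exceeds $1$. Otherwise let $\delta=\ell^{2/3}/t\le1/2$.

For $j\in\{0,1\}$, let instance $I_j$ have $t+j$ *big* boxes labeled $n$, with all other boxes labeled $1$. Take a $c$-competitive mechanism for each $n$, and let $N_j$ be the expected number of big boxes it opens in $I_j$. We let $n\to\infty$.

In $I_0$ we have $\mathrm{OPT}_t\ge\ell-o(1)$, and emptying the big boxes leaves payoff at most $\ell-N_0$. In $I_1$ we have $\mathrm{OPT}_t\ge nk/(t+1)$, and emptying all big boxes but the least likely one leaves payoff at most $nN_1/(t+1)+\ell$. Hence
$$N_0\le(1-c)\ell+o(1),\qquad N_1\ge ck-o(1).$$

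Let $s=1-\delta$ and consider the first $\lfloor sn\rfloor$ steps. Given how many big boxes appear in them, their positions are uniform in both instances. That number converges in law to $\operatorname{Bin}(t+j,s)$. By unimodality and (8), the total variation distance between these two laws is
$$\frac s2\sum_h|p_s(h)-p_s(h-1)|=s\max_hp_s(h)\le\frac1{\sqrt{\delta t}}=\ell^{-1/3}.$$
So these steps contribute at most $\ell^{2/3}+o(1)$ to $N_1-N_0$. The remaining steps of $I_1$ contain $\delta(t+1)+o(1)\le2\ell^{2/3}+o(1)$ big boxes in expectation. Combining the bounds gives $c(\ell+k)\le\ell+3\ell^{2/3}$. ∎

**Lemma 11.** *For all $\ell,t\ge1$, we have $\rho\le2\gamma$. If $\ell^2/t\to0$, then $\rho\le(\frac32\theta_*+o(1))\gamma$.*

*Proof.* We may assume $\gamma<1$. Fix $n\ge t+2$, a $c$-competitive mechanism, and a large integer $M$. Consider only labels $M^x$ with $x\in\mathbb N$.

We first reduce to rules that use only comparisons. The mechanism is described by its probability of opening the current box, given the labels seen and its own earlier decisions. For each $m\le n$, color every $m$-set of labels by the table of these probabilities over all $m!$ orders and all decision histories, rounded down to multiples of $1/M$.

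There are finitely many colors. Applying the infinite Ramsey theorem $n$ times gives an infinite set of labels on which each coloring is constant. The rounded tables define a comparison-based rule with at most $\ell$ picks. On labels from this set, it can be coupled to agree with the mechanism except with probability $n/M$. By Lemma 1, it picks the box of rank $t+1$ with probability at least $c-(t+\ell+n)/M$.

We next bound this success probability for any comparison-based rule. Let $J_m$ count the earlier boxes that are larger than the $m$-th arrival. The $J_m$ are independent, and $J_m$ is uniform on $\{0,\dots,m-1\}$. The final rank of the $m$-th arrival is a function of $J_m,\dots,J_n$.

Let $h_m(j)$ be the probability that $J_m=j$, given that this final rank is $t+1$. By Bayes' rule, given the first $m$ steps, the newcomer has rank $t+1$ with probability $Z_m=s\,h_m(J_m)$. For every $\tau>0$, the success probability is therefore
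$$\mathbb E\sum_{m\text{ picked}}Z_m\le\ell\tau+\sum_{m=1}^n\mathbb E(Z_m-\tau)_+=\ell\tau+\frac1n\sum_{m=1}^n\sum_j\Big(h_m(j)-\frac\tau s\Big)_+ .$$
Let $M\to\infty$, and then $n\to\infty$. The hypergeometric law $h_m$ tends to $p_s$, so bounded convergence gives
$$\rho\le\ell\tau+\int_0^1\sum_j\Big(p_s(j)-\frac\tau s\Big)_+ds .$$

Put $\tau=\theta/\sigma$, so that $\ell\tau=\theta\gamma$. The integrand is at most $1$. By (8) and $\sigma^2=\gamma t$, it vanishes when $1-s\ge\gamma/\theta^2$. Taking $\theta=1$ proves $\rho\le2\gamma$.

Now let $\gamma\to0$, and substitute $s=1-\gamma u$. For fixed $u>0$, the law $p_s$ has variance $(1+o(1))u\sigma^2\to\infty$. By the local limit theorem and Scheffé's lemma, the integrand tends to $\int(\varphi_u(x)-\theta)_+dx$. Bounded convergence on $0<u\le1/\theta^2$, together with (7), gives
$$\rho\le\gamma\Big(\theta+\frac{\theta_*^3}{2\theta^2}+o(1)\Big).$$
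Take $\theta=\theta_*$. ∎

Since $\rho^*\le\rho$, Lemmas 7–11 together prove Theorem 3.

## 7 Conclusion and Future Work

We determined, up to a constant factor, the cost of making byzantine selection online in random order. A team of size $\ell$ can withstand about $\ell^2$ liars at a constant loss, and moving from boxes to XOS markets does not change this. For large $\ell$ away from the threshold, it does not even change the leading constant.

The leading constants for $\ell=\Theta(\sqrt t)$ and for bounded $\ell$ are not determined here. Another question is whether the base of a hedge can be replaced by something computable in polynomial time for general markets. Finally, one could reveal the content of each box as soon as it is taken. The mechanism could then search for the boundary between empty and full boxes, and far fewer than $\sqrt t$ picks might suffice.

## A Omitted Proofs

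*Proof of (7).* Put $L=1/(2\pi\theta^2)$ and substitute $u=Le^{-x}$. Then
$$\operatorname{area}(\Omega_\theta)=\int_0^L2\sqrt{u\ln(L/u)}\,du=2L^{3/2}\int_0^\infty\sqrt x\,e^{-3x/2}dx=\sqrt\pi\Big(\frac{2L}3\Big)^{3/2}=\frac{\theta_*^3}{\theta^3}.$$
Integrating over level sets, the second quantity in (7) equals $\int_\theta^\infty\operatorname{area}(\Omega_x)\,dx=\theta_*^3/(2\theta^2)$. ∎

*Proof of Theorem 4.* We start with the mechanism, breaking ties by independent random tags. Call a box *early* if it arrives before time $1/2$, and *late* otherwise. A late box is a *candidate* if fewer than $t+\ell$ early boxes are larger. Mark each candidate independently with probability $q=\ell/(4(\ell+t))$, and open the first $\ell$ marked boxes.

Let $i$ be one of the $\ell$ largest honest boxes. It is a candidate whenever it is late, so it is marked with probability $q/2$. Condition on this, and scan the other honest boxes in decreasing order of label. Once $t+\ell$ early ones have been found, no further honest box is a candidate. The expected number of late ones found before that is at most $t+\ell$.

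Including the byzantine boxes, the expected number of other marked boxes is at most $q(2t+\ell)\le\ell/2$. By Markov's inequality, box $i$ is thus opened with overall probability at least $q/4$. Since $\mathrm{OPT}_t$ is at most the sum of the $\ell$ largest honest labels, the ratio is at least $\ell/(16(\ell+t))$.

For the converse, note that a guarantee for all fixed arrival times also holds when the adversary draws them at random. Uniform times show that the ratio $c$ is at most $1$.

Fix $\eta\in(0,1)$ and let $n\to\infty$. For $0\le j\le t$, let instance $I_j$ contain:

- one box with each of the labels $n,n^2,\dots,n^{t+1}$;
- $j$ boxes labeled $n^{t+2}$, which arrive after time $1-\eta$;
- $n-t-1-j$ boxes labeled $1$.

The $t$ largest boxes are byzantine, and all boxes outside the second group arrive at independent uniform times. The box of rank $t+1$ has label $n^{j+1}$. By Lemma 1, the mechanism opens it before time $1-\eta$ with probability at least $c-\eta-o(1)$.

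Before that time, the observations in $I_j$ and $I_0$ differ only through the number of boxes labeled $1$. The laws $\operatorname{Bin}(n-t-1-j,1-\eta)$ and $\operatorname{Bin}(n-t-1,1-\eta)$ have total variation distance $o(1)$. So in $I_0$ the mechanism opens each of the boxes $n,\dots,n^{t+1}$ with probability at least $c-\eta-o(1)$. This forces $(t+1)(c-\eta)\le\ell$. Letting $\eta\to0$ gives
$$c\le\min\Big\{1,\frac{\ell}{t+1}\Big\}\le\frac{2\ell}{\ell+t}. \qquad\blacksquare$$
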